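\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Worst-case stability of the double exponential formula for the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurate the double exponential (DE) formula for $\e^A$ is when the error bound must be independent of $A$ and of its size.
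We use either change of variables of Ooura and Mori with mesh size $h$, fix $a>0$, and assume $\|\e^{tA}\|\le\e^{-at}$ for $t\ge0$ in the norm considered.
For every integer $m\ge0$, the worst-case error in $\e^Ab$, relative to $\|A^mb\|$, has exact order $h^m$ in the 2-norm but $h^{m-1/2}$ in the 1-norm and the $\infty$-norm.
In the latter norms the formula is therefore unstable, already for random walks on directed cycles with $O(h^{-2})$ vertices.
The cause is the position of the abscissas.
Consider a sum of at most $X^{3/2}$ resolvents on the imaginary axis, with arbitrary weights, that approximates $\e^z$ with relative error at most $1/2$ on a segment of length $2X$ of the line $\Re z=-a$.
If the abscissas facing this segment are a fixed distance apart, the stability constant is at least of order $X/B$, where $B$ measures their correlation with an arithmetic progression.
This bound is sharp for every order of $B$ between $X^{1/2}$ and $X$.
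\end{abstract}

\section{Introduction}
The vector $\e^Ab$ is the value at $t=1$ of the solution of $u'=Au$, $u(0)=b$.
It is needed in exponential integrators \cite{HO} and in the study of Markov chains and directed networks.
Quadrature methods reduce its computation to shifted linear systems that can be solved independently.
The best known ones use contours that bend to the left \cite{WT,DW}, and they are designed for eigenvalues near the negative real axis.
To treat other matrices, Tatsuoka, Sogabe, Kemmochi and Zhang \cite{TSKZ} shifted the spectrum into the left half plane and discretized
\begin{equation}\label{eq:rep}
 \e^A=\int_0^\infty \sin(x)\,G(x,A)\dd x,\qquad G(x,A)=\frac2\pi\,x\,(x^2I+A^2)^{-1},
\end{equation}
by the double exponential (DE) formula of Ooura and Mori \cite{OM91,OM99}.
All poles of the resulting approximation $Q_h$ lie on the imaginary axis.
Hence $Q_h(A)$ is defined whenever
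\begin{equation}\label{eq:diss}
 \|\e^{tA}\|\le \e^{-at}\qquad(t\ge0)
\end{equation}
holds in some subordinate norm, where $a>0$ is the size of the shift.

Our question is whether \eqref{eq:diss} alone controls the error.
In particular, does $\|Q_h(A)\|$ stay bounded as the mesh is refined and the matrix grows?
For Markov chains and transport problems the natural norms are the 1-norm and the $\infty$-norm, and there the answer cannot be read off from scalar errors.

The analysis in \cite{TSKZ} concerns the truncation error and the numerical range.
The bounds in \cite{ST} have constants depending on the matrix, and Deniskin and Poloni \cite{DP} analyze sums of resolvents through scalar errors on sets such as the numerical range.
Bounds for general semigroups are known for other methods.
Powers $r(A/N)^N$ of an A-stable rational function grow at most like $N^{1/2}$, which is sharp in general \cite{BT}.
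Subdiagonal Pad\'e approximants of degree $N$ have error $O(N^{1/2-m})\|A^mb\|$ for $m\ge1$ \cite{ER}, and better estimates hold in Hilbert space \cite{GT}.
The regularized trapezoidal rule of Horning and Gerlach \cite{HG} has order $m-1$ for $m\ge2$, uniformly on a time interval.
We know of no such bound for the DE formula, and of no lower bound on the stability constant that holds for all weights on given abscissas.

We prove results of both kinds.
First, under \eqref{eq:diss} the worst-case error of the DE formula relative to $\|A^mb\|$ has exact order $h^m$ in the 2-norm and $h^{m-1/2}$ in the 1-norm and the $\infty$-norm (Theorem \ref{thm:main}).
The case $m=0$ answers the question above: the formula is stable in the first norm and unstable in the other two.
Second, a change of weights does not help.
Suppose that a formula with at most $X^{3/2}$ poles on the imaginary axis is roughly accurate on a frequency interval of length $2X$, and that its abscissas there are a fixed distance apart.
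Then it can be stable only if these abscissas are correlated with an arithmetic progression, and we determine the sharp trade-off (Theorem \ref{thm:bias} and Proposition \ref{prop:sharp}).
Abscissas produced by a smooth curved change of variables, and Gauss--Legendre abscissas, lack this correlation.

The mechanism has a classical relative.
The Fourier coefficients of $\e^{\ii N\varphi}$ have bounded $\ell^1$-norms only for linear $\varphi$ \cite{BH}, and the norms are of order $N^{1/2}$ for nonlinear $\varphi\in C^2$ \cite{Kah}.
This also underlies the $L^p$ theory of difference schemes \cite{BTW}.
Here the phase is supplied by the change of variables, and for Theorem \ref{thm:bias} it has to be detected without knowing the weights.

Section \ref{sec:de} recalls the DE formula and defines its stability constant.
Section \ref{sec:error} states the error estimates and proves the upper bounds.
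Section \ref{sec:abscissas} treats arbitrary weights.
Section \ref{sec:examples} gives examples, the first of which proves the lower bound for the DE formula, and Section \ref{sec:conclusion} concludes.

\section{The DE formula and its stability constant}\label{sec:de}
Let $\phi(s)=s/(1-\e^{-v(s)})$, where either $v(s)=6\sinh s$ as in \cite{OM91}, or, as in \cite{OM99},
\[
 v(s)=2s+\alpha(1-\e^{-s})+\beta(\e^s-1),\qquad
 \beta=\frac14,\quad \alpha=\frac{\beta}{\sqrt{1+\log(1+\pi/h)/(4h)}}.
\]
The DE formula for \eqref{eq:rep} is
\[
 Q_h(A)=\sum_{k\in\Z}w_k\sin(x_k)\,G(x_k,A),\qquad x_k=\frac\pi h\phi(kh),\quad w_k=\pi\phi'(kh).
\]
Throughout, $h$ is sufficiently small and $m\ge0$ is an integer.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $a$, on $m$, on orders of derivatives and on other fixed parameters, but not on $h$, $X$, $A$ or the size of $A$.
The following properties are verified in Appendix \ref{sec:app}.

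\begin{proposition}\label{prop:phi}
Let $\rho=\min\{1,\phi\}^{1/2}$.
\begin{enumerate}
\item[(i)] $0<\phi'<1$, $\rho^2\lesssim\phi'$, and $|\phi^{(j)}|\lesssim\rho$ for $j\ge1$. For $s\ge0$, $\phi'(s)\gtrsim1$.
\item[(ii)] $\phi(s)\lesssim\e^{s}$ for $s\le0$, and $|(\phi(s)-s)^{(j)}|\lesssim\e^{-s}$ for $s\ge0$ and $j\ge0$.
\item[(iii)] If $0<\epsilon_1<\epsilon_2$, there is an interval $[s_1,s_2]$, independent of $h$, on which $\epsilon_1\le\phi\le\epsilon_2$ and $|\phi''|\gtrsim1$.
\end{enumerate}
\end{proposition}

It follows that
\begin{equation}\label{eq:decay}
 |\phi^{(j)}(s)|\lesssim\e^{-|s|/2}\quad(j\ge2),\qquad w_k|\sin x_k|\lesssim h^{-1}\e^{-h|k|}.
\end{equation}
Under \eqref{eq:diss} we have $\|G(x,A)\|\le2/(\pi a)$.
Keeping only the terms with $|k|\le(m+3)h^{-1}\log(1/h)$ therefore changes $Q_h(A)$ by $O(h^{m+1})$, and Theorem \ref{thm:main} below holds for this finite sum as well.

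We call
\[
 R(z)=\sum_k\frac{c_k}{\ii\xi_k-z},\qquad \xi_k\in\R\ \text{distinct},\quad \sum_k|c_k|<\infty,
\]
a \emph{resolvent sum} with abscissas $\xi_k$ and weights $c_k$.
As in the Hille--Phillips calculus used in \cite{BT}, we write
\[
 R(A)=\int_0^\infty q(t)\e^{tA}\dd t,\qquad q(t)=\sum_kc_k\e^{-\ii\xi_kt},
\]
and we define the \emph{stability constant} by $L_a(R)=\int_0^\infty|q(t)|\e^{-at}\dd t$.
The DE formula is the resolvent sum with abscissas $\pm x_k$ and weights $\pm(\ii/\pi)w_k\sin x_k$.
Its kernel is
\begin{equation}\label{eq:qh}
 q_h(t)=\frac2\pi\sum_kw_k\sin(x_k)\sin(x_kt)
 =\frac1\pi\Re\sum_kw_k\bigl(\e^{\ii(t-1)x_k}-\e^{\ii(t+1)x_k}\bigr).
\end{equation}

Let $S$ be the cyclic shift of order $n$, $(Sb)_j=b_{j+1}$ with indices modulo $n$, and put
\[
 A_{\nu,n}=\nu(S-I)-aI\qquad(\nu>0).
\]
This is the shifted generator of a random walk on a directed cycle, and also an upwind discretization of damped advection.
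It is normal, its rightmost eigenvalue is $-a$, and it satisfies \eqref{eq:diss} in every $p$-norm.

\begin{proposition}\label{prop:L}
Condition \eqref{eq:diss} implies $\|R(A)\|\le L_a(R)$, and $\sup_{\nu,n}\|R(A_{\nu,n})\|_\infty=L_a(R)$.
\end{proposition}
\begin{proof}
The first claim is immediate.
Let $P$ and $\nu$ be positive integers, $n=P\nu$, and $b_j=g(j/\nu)$ for a $P$-periodic function $g\in C^2$.
Then $(\e^{tA_{\nu,n}}b)_j$ is $\e^{-at}$ times the expectation of $g((j+Z)/\nu)$, where $Z$ is Poisson with mean and variance $\nu t$.
By Taylor's formula,
\begin{equation}\label{eq:poisson}
 \Bigl|(R(A_{\nu,n})b)_j-\int_0^\infty q(t)\e^{-at}g(t+j/\nu)\dd t\Bigr|
 \le\frac{\|g''\|_\infty}{2\nu}\int_0^\infty t|q(t)|\e^{-at}\dd t .
\end{equation}
Choose $g\in C_c^\infty(0,\infty)$ with $|g|\le1$ such that $\int q(t)\e^{-at}g(t)\dd t$ is close to $L_a(R)$.
Extend it with a large period $P$, take $j=0$, and let $\nu\to\infty$.
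\end{proof}

\section{Worst-case error of the DE formula}\label{sec:error}

\begin{theorem}\label{thm:main}
Fix $a>0$, an integer $m\ge0$ and either change of variables. Let $E_h(A)=(Q_h(A)-\e^A)A^{-m}$. The following hold for all sufficiently small $h$.
\begin{enumerate}
\item[(a)] If \eqref{eq:diss} holds in a subordinate norm, then $\|E_h(A)\|\lesssim h^{m-1/2}$ in that norm.
\item[(b)] If \eqref{eq:diss} holds in the 2-norm, then $\|E_h(A)\|_2\lesssim h^m$.
\item[(c)] Let $\mathcal A$ be the set of matrices, of any size, that satisfy \eqref{eq:diss} in both the 1-norm and the $\infty$-norm. For $1\le p\le\infty$,
\[
 \sup_{A\in\mathcal A}\|E_h(A)\|_p\asymp h^{\,m-|1/2-1/p|}.
\]
This order is attained by a matrix $A_{\nu,n}$ with $\nu\asymp n\asymp h^{-2}$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in this section, and the lower bound in Subsection \ref{sec:cycle}.
We regard $x_k$ and $w_k$ as the values at integers of
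\[
 x(u)=\frac\pi h\phi(hu),\qquad \omega(u)=x'(u)=\pi\phi'(hu).
\]

\subsection{Growth of the stability constant}
A group of abscissas that is nearly equispaced contributes only a bounded amount to $L_a$.

\begin{proposition}\label{prop:block}
Let $N\ge1$. Suppose that $\theta\in C^2(\R)$ is supported in an interval of length at most $N$, and that on this interval $\xi$ is a real $C^2$ function with
\[
 \xi'\asymp1,\qquad |\xi''|\lesssim N^{-2},\qquad |\theta^{(j)}|\lesssim N^{-j}\quad(j=0,1,2).
\]
Then $\int_\R\bigl|\sum_k\theta(k)\e^{\ii\tau\xi(k)}\bigr|\e^{-a|\tau|}\dd\tau\lesssim1$.
\end{proposition}
\begin{proof}
Fix $u_0$ in the interval, let $d=\xi'(u_0)$, and put $\psi(u)=\theta(u)\e^{\ii\tau(\xi(u)-du)}$.
Since $|\xi'-d|\lesssim N^{-1}$, we have $|\psi''|\lesssim(1+|\tau|)^2N^{-2}$.
The trivial estimate and two summations by parts give
\[
 \Bigl|\sum_k\psi(k)\e^{\ii\tau dk}\Bigr|\lesssim(1+|\tau|)^2\min\Bigl\{N,\frac1{N\sin^2(\tau d/2)}\Bigr\}.
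\]
The minimum has a uniformly bounded integral over intervals of length one.
\end{proof}

\begin{proposition}\label{prop:upper}
For each $a>0$, $L_a(Q_h)\lesssim h^{-1/2}$.
\end{proposition}
\begin{proof}
Choose a smooth $\vartheta\ge0$ supported in $[-1,1]$ with $\sum_{l\in\Z}\vartheta(y-l)=1$.
Put $y(u)=h^{-1/2}\e^{-hu/4}$ and insert $\sum_l\vartheta(y(k)-l)=1$ into \eqref{eq:qh}.
Let $l_0=\lfloor h^{-1/2}\rfloor-1$.

The terms with $l\le1$ involve only indices $k>0$ with $\e^{-hk}\le16h^2$.
By \eqref{eq:decay} their sum is uniformly bounded.

Let $2\le l\le l_0$.
The function $\theta(u)=\vartheta(y(u)-l)\,\omega(u)$ is supported in an interval in $u\ge0$ of length at most $N=16/(hl)$.
On this interval $y\asymp l$, so $|y^{(j)}|\lesssim h^jl\lesssim N^{-j}$ for $j=1,2$, and $|\theta^{(j)}|\lesssim N^{-j}$ for $j\le2$.
Moreover $x'\asymp1$ and
\[
 |x''(u)|\lesssim h\e^{-hu}=h^3y^4\lesssim h^3l^4\le(hl)^2 .
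\]
By Proposition \ref{prop:block}, each such $l$ contributes $O(1)$ to $L_a(Q_h)$.
There are fewer than $h^{-1/2}$ of them.

The terms with $l>l_0$ involve only indices with $kh\le1$, and hence $x_k\lesssim1/h$.
We have $w_k\le x_{k+1}-x_k+\pi\int_{kh}^{kh+h}|\phi''|$ and $x_{k+1}-x_k\le\pi$.
Thus the weights $w_k$ of the abscissas in any interval of length one have a uniformly bounded sum.
We now use Gallagher's mean square argument \cite{Gal}.
The indicator of $[t_0-1,t_0+1]$ is majorized by a constant multiple of $\sin^2((t-t_0)/2)/(t-t_0)^2$, whose Fourier transform is bounded and supported in $[-1,1]$.
Consequently, whenever $|\gamma_k|\le w_k$,
\[
 \int_{t_0-1}^{t_0+1}\Bigl|\sum_{kh\le1}\gamma_k\e^{\ii tx_k}\Bigr|^2\dd t
 \lesssim\sum_{\substack{jh,\,kh\le1\\ |x_j-x_k|\le1}}w_jw_k\lesssim h^{-1}.
\]
By the Cauchy--Schwarz inequality, these terms contribute $O(h^{-1/2})$.
\end{proof}

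\subsection{Discretization error}
\begin{proposition}\label{prop:disc}
Let $f$ be continuous on $[0,\infty)$ with $|f(t)|\le\e^{-at}$, and let $g(x)=\frac2\pi\int_0^\infty f(t)\sin(xt)\dd t$. Then
\begin{equation}\label{eq:disc}
 \Bigl|\int_0^\infty q_hf\dd t-f(1)\Bigr|\lesssim h^m+\sum_{j=2m+2}^{3m+2}\int_0^\infty\min\{1,hx\}^m|g^{(j)}(x)|\dd x .
\end{equation}
\end{proposition}
\begin{proof}
Each derivative of $g$ is bounded by a constant independent of $f$ and tends to zero at infinity.
Let $\chi$ be an even smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
For $Y\ge1$ put $g_Y(x)=\chi(x/Y)g(x)$.
The Poisson summation formula gives
\[
 \sum_kw_k\e^{\pm\ii x_k}g_Y(x_k)-\int_0^\infty\e^{\pm\ii x}g_Y(x)\dd x
 =\sum_{\mu\ne0}\int_\R\omega(u)g_Y(x(u))\,\e^{\ii(2\pi\mu u\pm x(u))}\dd u .
\]
Because $0<\omega<\pi$, the derivative of the phase has modulus at least $\pi|\mu|$.
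An integration by parts replaces the amplitude $\psi$ by $(\lambda\psi)'$, where $\lambda=\ii/(2\pi\mu\pm\omega)$.
There are no boundary terms.

After $r=3m+2$ such steps, the amplitude is a sum of a bounded number of terms of the following form, with $0\le j\le r$.
The function $g_Y^{(j)}(x(u))$ is multiplied by $r$ derivatives of $\lambda$ and $j+1$ derivatives of $\omega$.
Order zero is allowed, and the orders add up to $r-j$.
By Proposition \ref{prop:phi}, the multiplier is $O(|\mu|^{-r}h^{r-j}\rho(hu)^{j+1})$.
If $j<r$, some factor has positive order, and by \eqref{eq:decay} the multiplier is also $O(|\mu|^{-r}h^{r-j}\e^{-h|u|/2})$.

For $j\le2m+1$, the second bound shows that the integral is $O(|\mu|^{-r}h^{r-j-1})=O(|\mu|^{-r}h^m)$.
For $j\ge2m+2$, we use the first bound together with
\[
 \rho(hu)^{j+1}\dd u\lesssim\rho(hu)^{j-1}\dd x\le\min\{1,hx\}^m\dd x .
\]
Summing over $\mu$ gives the right-hand side of \eqref{eq:disc} with $g_Y$ in place of $g$.

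Now let $Y\to\infty$.
The terms in which a derivative falls on $\chi$ tend to zero, because the derivatives of $g$ do.
The sum $\sum_kw_k\sin(x_k)g_Y(x_k)$ tends to $\int q_hf$.
Finally,
\[
 \int_0^\infty\sin(x)g_Y(x)\dd x=\int_0^\infty f(t)\bigl(\Psi_Y(t-1)-\Psi_Y(t+1)\bigr)\dd t\longrightarrow f(1),
\]
since $\Psi_Y(t)=\frac1\pi\int_0^\infty\chi(x/Y)\cos(xt)\dd x$ is an approximate identity.
\end{proof}

\begin{proposition}\label{prop:scalar}
If $f\in C^m[0,\infty)$ and $|f^{(j)}(t)|\le\e^{-at}$ for $0\le j\le m$, then
\begin{equation}\label{eq:smooth}
 \Bigl|\int_0^\infty q_hf\dd t-f(1)\Bigr|\lesssim h^{m-1/2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:scalar}
 |Q_h(z)-\e^z|\lesssim(h|z|)^m\qquad(\Re z\le-a).
\end{equation}
\end{proposition}
\begin{proof}
For $m=0$, \eqref{eq:smooth} follows from Proposition \ref{prop:upper}.
Let $m\ge1$ and $j\ge2m+2$.
Up to a constant, $g^{(j)}$ is the sine or cosine transform of $t^jf(t)$, whose derivatives of order less than $m$ vanish at zero.
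Plancherel's theorem gives $\|x^mg^{(j)}\|_{L^2}\lesssim\|(t^jf)^{(m)}\|_{L^2}\lesssim1$.
Each integral in \eqref{eq:disc} is therefore at most a constant times
\[
 \Bigl(\int_0^\infty\min\{h,1/x\}^{2m}\dd x\Bigr)^{1/2}\asymp h^{m-1/2}.
\]

For \eqref{eq:scalar}, take $f(t)=\e^{tz}$.
Then $\pi g(x)=(x+\ii z)^{-1}+(x-\ii z)^{-1}$, so $|g^{(j)}(x)|\lesssim\sum_\pm|x\pm\ii z|^{-j-1}$.
We have $hx\le h|z|+h|x\pm\ii z|$ and $|x\pm\ii z|\ge\max\{a,|x\mp\Im z|\}$.
Since $j+1-m\ge2$ and $|z|\ge a$, the right-hand side of \eqref{eq:disc} is $O((h|z|)^m)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Let $b$ be a vector and $\ell$ a linear functional, both of norm one.
Since $\|A^{-1}\|\le1/a$, the function $f(t)=\ell(\e^{tA}A^{-m}b)$ satisfies $|f^{(j)}(t)|\le a^{j-m}\e^{-at}$ for $j\le m$.
Thus \eqref{eq:smooth} proves (a).

If \eqref{eq:diss} holds in the 2-norm, von Neumann's inequality for the half plane states that $\|F(A)\|_2\le\sup_{\Re z\le-a}|F(z)|$ for $F$ analytic in $\Re z<0$; see \cite[Sect.\ 7.1]{Haa}.
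Together with \eqref{eq:scalar}, this proves (b).

Matrices in $\mathcal A$ satisfy \eqref{eq:diss} in the 2-norm as well.
The upper bound in (c) follows from (a) and (b) by the Riesz--Thorin theorem.
\end{proof}

The proof of (a) applies equally to generators of strongly continuous semigroups on Banach spaces that satisfy \eqref{eq:diss}.
With $N$ resolvents, the truncated DE formula thus has error $O((\log N/N)^{m-1/2})\|A^mb\|$ at the single time $t=1$.

\section{Abscissas of stable formulas}\label{sec:abscissas}
We now allow arbitrary weights.
For an interval $\cI$ and $T\ge1$, define the \emph{bias} of the abscissas by
\[
 B=\max\Bigl\{1,\ \sup_{1\le\tau\le T}\ \sup_{\cJ\subset\cI}\Bigl|\sum_{\xi_k\in\cJ}\e^{\ii\tau\xi_k}\Bigr|\Bigr\},
\]
where $\cJ$ ranges over subintervals.
A large bias means that the abscissas in some $\cJ$ tend to lie near an arithmetic progression with difference $2\pi/\tau$.

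\subsection{A lower bound for arbitrary weights}
\begin{theorem}\label{thm:bias}
Let $a>0$ and $0<\delta\le1$. There are $T\ge4$, $c>0$ and $X_0\ge1$, depending only on $a$ and $\delta$, with the following property.
Let $\cI$ be a closed interval of length $2X$, where $X\ge X_0$, and let $R$ be a resolvent sum with at most $X^{3/2}$ terms. Suppose that
\begin{enumerate}
\item[(H1)] the abscissas in $\cI$ are at least $\delta$ apart;
\item[(H2)] $|R(z)-\e^z|\le\frac12|\e^z|$ for $z=-a+\ii y$, $y\in\cI$.
\end{enumerate}
Then
\begin{equation}\label{eq:trade}
 L_a(R)\,B\ge cX .
\end{equation}
If in addition $L_a(R)\le X$ and $\cI\subset[-Y,Y]$, there is $f\in C_c^\infty(T/2,T)$ with
\begin{equation}\label{eq:test}
 \Bigl|\int_0^\infty qf\dd t\Bigr|\ge cX,\qquad \|f^{(j)}\|_\infty\lesssim Y^jB\quad(j\ge0).
\end{equation}
\end{theorem}

Accuracy forces $q$ to have a peak at $t=1$.
The proof shows that the size of this peak can also be measured at later times, by a test function that depends only on the abscissas.
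The bounds on Blaschke products are standard in interpolation theory, and the near orthogonality in Step 4 goes back to Ingham \cite{Ing}.

\begin{proof}
Since $B\ge1$, we may assume $L_a(R)\le X$.
Then $|R(z)|\le X$ for $\Re z\le-a$.
Let $y_0$ be the midpoint of $\cI$.
Replacing $R(z)$ by $\e^{-\ii y_0}R(z+\ii y_0)$ preserves $L_a$, $B$ and the hypotheses, so we take $\cI=[-X,X]$ until the last paragraph.
We write $\check\theta(u)=\int\theta(y)\e^{\ii yu}\dd y$.

\emph{Step 1. The central weights are bounded.}
Let
\[
 \Theta(z)=\prod_k\frac{z-\ii\xi_k}{z-\ii\xi_k+2a}.
\]
Then $|\Theta|=1$ on $\Re z=-a$, and $R\Theta$ is bounded and analytic in $\Re z\ge-a$.
On the boundary line, $|R\Theta|\le2$ for $\Im z\in\cI$ by (H2), and $|R\Theta|\le X$ elsewhere.
If $|\xi_k|\le X/2$, the Poisson kernel at $\ii\xi_k$ gives mass at most $4a/(\pi X)$ to the latter part.
Hence $|(R\Theta)(\ii\xi_k)|\le2+4a/\pi$, that is,
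\[
 |c_k|\le2a\Bigl(2+\frac{4a}\pi\Bigr)\prod_{j\ne k}\Bigl(1+\frac{4a^2}{(\xi_j-\xi_k)^2}\Bigr)^{1/2}.
\]
By (H1) and the bound on the number of terms, $\sum_{j\ne k}(\xi_j-\xi_k)^{-2}\le\pi^2/(3\delta^2)+4X^{-1/2}$.
Therefore $|c_k|\lesssim1$ whenever $|\xi_k|\le X/2$.

\emph{Step 2. The other terms are smooth near the center.}
Write $R=R_0+R_1$, where $R_0$ contains the terms with $|\xi_k|\le X/2$, and let $q=q_0+q_1$ accordingly.
The moduli of the weights of $R_0$ have sum $O(X)$.
Thus $|R_1|\lesssim X$ in $\Re z\le-a$.
If $\Theta_1$ is the part of $\Theta$ belonging to the poles of $R_1$, the maximum principle gives $|R_1\Theta_1|\lesssim X$ in $\Re z\ge-a$.
For $0\le\Re z+a\le X^{1/2}$ and $|\Im z|\le3X/8$,
\[
 |\Theta_1(z)|^{-2}=\prod_{|\xi_k|>X/2}\Bigl(1+\frac{4a(\Re z+a)}{|z-\ii\xi_k|^2}\Bigr)
 \le\exp\Bigl(X^{3/2}\,\frac{4aX^{1/2}}{(X/8)^2}\Bigr)\lesssim1 .
\]
So, for $X\ge64$ and $|y|\le X/4$, we have $|R_1|\lesssim X$ on the disk of radius $X^{1/2}$ about $-a+\ii y$.
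Cauchy's estimate yields $|R_1^{(j)}(-a+\ii y)|\lesssim X^{1-j/2}$.
Ten integrations by parts show that, for any fixed $\theta\in C_c^\infty(-1/4,1/4)$,
\begin{equation}\label{eq:far}
 \Bigl|\int R_1(-a+\ii y)\,\theta(y/X)\,\e^{-\ii yt}\dd y\Bigr|\lesssim X^{-3}\qquad(t\ge1).
\end{equation}

\emph{Step 3. The central weights have large total mass.}
For any fixed real $\chi\in C_c^\infty(\R)$, uniformly in $\xi\in\R$,
\begin{equation}\label{eq:window}
 \int\frac{\chi(y/X)\,\e^{a-\ii y}}{a+\ii\xi-\ii y}\dd y
 =\int_0^\infty\e^{a(1-t)}\e^{-\ii\xi t}X\check\chi(X(t-1))\dd t
 =2\pi\chi(\xi/X)\e^{-\ii\xi}+O(X^{-1}).
\end{equation}
Indeed, $\mathbf 1_{t>0}\,\e^{a(1-t)}=1+O(|t-1|)$ on $\R$, and the main term is given by Fourier inversion.
Now fix $\chi\in C_c^\infty(-1/8,1/8)$ with $\chi\ge0$ and $\int\chi=1$.
By (H2),
\[
 \Re\int R(-a+\ii y)\,\e^{a-\ii y}\chi(y/X)\dd y\ge X/2 .
\]
We apply \eqref{eq:far} to $R_1$ and \eqref{eq:window} to each term of $R_0$.
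With $\chi_k=\chi(\xi_k/X)$, this gives
\[
 |\gamma|\ge\frac X{4\pi}-O(1),\qquad\text{where }\gamma=\sum_k\chi_kc_k\e^{-\ii\xi_k}.
\]

\emph{Step 4. The test function.}
Fix $\eta\in C_c^\infty(1/2,1)$ with $\int\eta=1$, and put
\[
 f(t)=\frac1T\,\eta(t/T)\sum_k\chi_k\e^{\ii\xi_k(t-1)} .
\]
Then
\[
 \int q_0f\dd t=\sum_k\ \sum_{|\xi_j|\le X/2}\chi_kc_j\e^{-\ii\xi_k}\,\check\eta(T(\xi_k-\xi_j)).
\]
The terms with $j=k$ add up to $\gamma$.
By Step 1, (H1) and $|\check\eta(u)|\lesssim u^{-2}$, the others add up to at most $CX/T^2$ in modulus, with $C$ independent of $T$.
We fix $T\ge4$ so that $C/T^2\le1/(8\pi)$.
From now on, constants may depend on $T$.

To estimate the contribution of $q_1$, let $g(t)=\e^{at}f(t)$.
By Parseval's formula,
\[
 \int q_1f\dd t=\frac1{2\pi}\int R_1(-a+\ii y)\,\check g(-y)\dd y .
\]
Take $\theta\in C_c^\infty(-1/4,1/4)$ equal to $1$ on $[-3/16,3/16]$, and insert $1=\theta(y/X)+(1-\theta(y/X))$.
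The first part is $O(X^{-2})$ by \eqref{eq:far}, since $g$ is supported in $t\ge2$ and $\|g\|_{L^1}\lesssim X$.
In the second part, $|y-\xi_k|\ge|y|/3$ whenever $\chi_k\ne0$, so $|\check g(-y)|\lesssim X|y|^{-4}$.
As $|R_1|\lesssim X$, this part is $O(X^{-1})$.
Altogether, $|\int qf|\ge X/(8\pi)-O(1)$.

For the original interval, the same integral is obtained with
\[
 f(t)=\frac1T\,\eta(t/T)\sum_k\chi\Bigl(\frac{\xi_k-y_0}X\Bigr)\e^{\ii\xi_k(t-1)}.
\]
On its support $1\le t-1\le T$, and the function $\xi^j\chi((\xi-y_0)/X)$ has total variation $O(Y^j)$.
Summation by parts gives $\|f^{(j)}\|_\infty\lesssim Y^jB$, which proves \eqref{eq:test}.
Finally, $|\int qf|\le\e^{aT}L_a(R)\|f\|_\infty$ implies \eqref{eq:trade} after $c$ is decreased.
\end{proof}

We use van der Corput's test \cite[Thm.\ 5.9]{Tit} to estimate the bias.
It states that if $F$ is real and $0<\lambda\le|F''|\le K\lambda$ on an interval of length $M\ge1$, then the sum of $\e^{2\pi\ii F(k)}$ over the integers in this interval is $O(KM\lambda^{1/2}+\lambda^{-1/2})$.

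\begin{corollary}\label{cor:curved}
Let $R$ have at most $X^{3/2}$ terms and satisfy (H2) on an interval $\cI$ of length $2X$.
Suppose that its abscissas in $\cI$ are $\xi(k)+O(X^{-1/2})$, with $k$ running through consecutive integers, where $\xi$ is a $C^2$ function with $|\xi'|\asymp1$ and $|\xi''|\asymp X^{-1}$.
Then, for large $X$, we have $B\lesssim X^{1/2}$ and $L_a(R)\gtrsim X^{1/2}$, whatever the weights are.
\end{corollary}
\begin{proof}
Condition (H1) holds for large $X$, and $\cI$ contains $O(X)$ abscissas.
Replacing them by $\xi(k)$ changes each sum in the definition of $B$ by $O(X^{1/2})$.
Now apply van der Corput's test with $F=\tau\xi/(2\pi)$, and then \eqref{eq:trade}.
\end{proof}

\subsection{Sharpness}
\begin{proposition}\label{prop:sharp}
For each $a>0$ there is $\delta>0$ such that, for all large $X$ and all $N\in[X^{1/2},X]$, some resolvent sum satisfies the hypotheses of Theorem \ref{thm:bias} on $\cI=[-X,X]$ and has
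\[
 B\asymp N,\qquad L_a(R)\asymp X/N .
\]
\end{proposition}
\begin{proof}
For $0<\delta\le1/2$, let
\[
 \xi(u)=2\delta\Bigl(u+\frac{\delta u^2}{12N^2}\Bigr),\qquad |u|\le3X/\delta .
\]
Then $\delta\le\xi'\le3\delta$, and the range of $\xi$ contains $[-2X,2X]$.
Choose a real $\theta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put
\[
 \xi_k=\xi(k),\qquad c_k=\frac1{2\pi}\,\xi'(k)\,\theta(\xi_k/X)\,\e^{\ii\xi_k}.
\]
There are $O(X)$ terms, and (H1) holds.

For $z=-a+\ii y$ with $y\in\cI$, let $g(x)=\theta(x/X)/(2\pi(\ii x-z))$.
Then $R(z)=\sum_k\xi'(k)\e^{\ii\xi_k}g(\xi_k)$.
We apply Poisson summation and two integrations by parts as in Proposition \ref{prop:disc}, now with $\omega=\xi'$.
Here $\omega\le3\delta<\pi$, $|\omega'|\le1/X$ and $\omega''=0$.
Also, $\|g'\|_{L^1}$ and $\|g''\|_{L^1}$ are bounded in terms of $a$, and $\|g\|_{L^1}\lesssim\log X$.
Hence
\[
 \Bigl|R(z)-\int\e^{\ii x}g(x)\dd x\Bigr|\le C\delta^2+o(1)\qquad(X\to\infty),
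\]
uniformly in $y$ and $N$, with $C$ independent of $\delta$.
By the complex conjugate of \eqref{eq:window}, the integral equals $\e^z+O(X^{-1})$.
Thus (H2) holds once $\delta$ is fixed small enough.

Since $\xi''\asymp N^{-2}$, van der Corput's test gives $B\lesssim X/N+N\lesssim N$.
A smooth partition of unity in $k$ at scale $N$ splits
\[
 q(t)=\frac1{2\pi}\sum_k\xi'(k)\theta(\xi_k/X)\e^{\ii(1-t)\xi_k}
\]
into $O(X/N)$ sums to which Proposition \ref{prop:block} applies.
Hence $L_a(R)\lesssim X/N$.
Both reverse inequalities now follow from \eqref{eq:trade}.
\end{proof}

For $N=X$, the abscissas in this construction stay within a bounded distance of an arithmetic progression, and the formula is stable.

\section{Examples}\label{sec:examples}
\subsection{Random walk on a directed cycle}\label{sec:cycle}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(c)]
Let $R$ be $Q_h$ truncated to $|k|\le3h^{-1}\log(1/h)$.
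By \eqref{eq:decay}, its kernel differs from $q_h$ by $O(h)$ uniformly in $t$.
By \eqref{eq:scalar} with $m=1$, we have $|R(z)-\e^z|\lesssim h|z|$ on $\Re z=-a$.
If $\epsilon_2$ in Proposition \ref{prop:phi}(iii) is fixed small enough, (H2) therefore holds on
\[
 \cI=[\pi\phi(s_1)/h,\ \pi\phi(s_2)/h].
\]
Here $X\asymp1/h$, and Corollary \ref{cor:curved} applies with $\xi(u)=x(u)$.
Thus $B\lesssim h^{-1/2}$.
Also $L_a(R)\le X$ by Proposition \ref{prop:upper}.
Let $f$ be given by \eqref{eq:test} and put $g(t)=\e^{at}f(t)$.
Then
\begin{equation}\label{eq:g}
 \Bigl|\int_0^\infty q_h(t)\e^{-at}g(t)\dd t\Bigr|\gtrsim h^{-1},\qquad\|g^{(j)}\|_\infty\lesssim h^{-j-1/2}\quad(j\ge0).
\end{equation}

Extend $g$ from $[0,P]$ periodically, where $P>T$ is an integer.
This changes the integral by at most $\e^{-aP/2}L_{a/2}(Q_h)\|g\|_\infty\lesssim\e^{-aP/2}h^{-1}$.
Hence \eqref{eq:g} remains true for a sufficiently large fixed $P$.
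Replacing $g(t)$ by $g(t+s)$ changes the integral by at most $|s|L_a(Q_h)\|g'\|_\infty\lesssim|s|h^{-2}$.
Its modulus is therefore $\gtrsim h^{-1}$ for $0\le s\le c_1h$, with a fixed $c_1>0$.

Let $\nu=\lceil C_1h^{-2}\rceil$, $n=P\nu$, $A=A_{\nu,n}$ and $b_j=g(j/\nu)$.
By Proposition \ref{prop:upper} with $a/2$ in place of $a$, the right-hand side of \eqref{eq:poisson} for $Q_h$ is $O(h^{-1}/C_1)$.
Furthermore, $\|\e^Ab\|_\infty\lesssim h^{-1/2}$.
For a sufficiently large fixed $C_1$, we conclude that
\[
 |(Q_h(A)b-\e^Ab)_j|\gtrsim h^{-1}\qquad(0\le j\le c_1h\nu).
\]
The entries of $\nu^l(S-I)^lb$ are difference quotients of $g$ of order $l$, so $\|A^mb\|_\infty\lesssim h^{-m-1/2}$.
Consequently
\[
 \|E_h(A)\|_p\ge\frac{\|Q_h(A)b-\e^Ab\|_p}{\|A^mb\|_p}
 \gtrsim\frac{h^{-1}(h\nu)^{1/p}}{h^{-m-1/2}n^{1/p}}\asymp h^{m-1/2+1/p}.
\]
This is the claim for $p\ge2$.
The matrix $E_h(A)$ is circulant, so its norms for $p$ and for the conjugate exponent coincide.
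This settles $p\le2$.
\end{proof}

For this matrix $\|\e^A\|_1=\e^{-a}$ and $\|Q_h(A)\|_2\lesssim1$, but $\|Q_h(A)\|_1\asymp h^{-1/2}$.
Its rightmost eigenvalue is $-a$, so it is already in the form that the algorithms of \cite{TSKZ} produce with shift parameter $\sigma=-a$.
The matrix depends on $h$.
For a fixed matrix satisfying \eqref{eq:diss}, Theorem \ref{thm:main}(a) shows that the error decays faster than every power of $h$.

\subsection{Other weights and other abscissas}
Keep the truncated DE abscissas and choose new weights, for instance by least squares.
If (H2) holds on $[c_1/h,c_2/h]$ for some fixed $0<c_1<c_2$, then Proposition \ref{prop:phi}(iii) and Corollary \ref{cor:curved} show that the stability constant is still $\gtrsim h^{-1/2}$.

The same happens for $N\asymp\Omega$ Gauss--Legendre abscissas on $[-\Omega,\Omega]$.
By Laplace's formula and Bruns' inequalities for Legendre polynomials \cite[Thms.\ 8.21.2 and 6.21.2]{Sze}, the abscissas in $\cI=[\Omega/4,\Omega/2]$ are
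\[
 \Omega\cos\frac{(k-1/4)\pi}{N+1/2}+O(\Omega^{-1}).
\]
By Corollary \ref{cor:curved}, every resolvent sum on these abscissas that satisfies (H2) on $\cI$ has $L_a(R)\gtrsim\Omega^{1/2}$.

\subsection{Inversion of the sine transform}
The number $\int q_hf\dd t$ is the value that the DE formula gives for $f(1)$ from samples of the sine transform of $f$.
Let $C^\gamma$ be the Banach space of bounded functions on $[0,\infty)$ that are uniformly H\"older continuous of order $\gamma\in(0,1)$.

\begin{corollary}
Let $f(t)=\e^{-at}g(t)$.
If $\gamma>1/2$, then $\int q_hf\dd t=f(1)+O(h^{\gamma-1/2})$ for every $g\in C^\gamma$.
If $\gamma<1/2$, there is $g\in C^\gamma$ for which $\int q_hf\dd t$ is unbounded as $h\to0$.
\end{corollary}
\begin{proof}
Let $g_1(t)=h^{-1}\int_0^hg(t+s)\dd s$.
Then $\|g-g_1\|_\infty=O(h^\gamma)$ and $\|g_1\|_\infty+\|g_1'\|_\infty=O(h^{\gamma-1})$.
The first claim follows from \eqref{eq:smooth} with $m=0$ and $m=1$.
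The function in \eqref{eq:g} has $C^\gamma$-norm $O(h^{-\gamma-1/2})$.
Hence the functional $g\mapsto\int q_hf\dd t$ has norm $\gtrsim h^{\gamma-1/2}$, and the second claim follows from the uniform boundedness principle.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a fixed shift and matrices satisfying \eqref{eq:diss}, we determined the exact order of the worst-case error of the DE formula.
The formula is stable in the 2-norm and loses half an order in the 1-norm and the $\infty$-norm.
Under the hypotheses of Theorem \ref{thm:bias}, the instability is forced by the abscissas alone, through the sharp inequality $L_a(R)B\gtrsim X$.

The results concern exact arithmetic, and we have not computed the constants or run numerical experiments.
Theorem \ref{thm:bias} does not cover poles off the imaginary axis, or abscissas whose spacing tends to zero on the interval of accuracy.
It would be useful to find the dependence of \eqref{eq:trade} on $a$ and $\delta$, since this would show how much oversampling is needed to restore stability.

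\appendix
\section{Properties of the change of variables}\label{sec:app}
We prove Proposition \ref{prop:phi}.
In the second change of variables, we allow any $\alpha\in[0,1/4]$.
Both choices of $v$ satisfy
\begin{equation}\label{eq:v}
 v(0)=0,\qquad v'\ge2,\qquad |v''|\le v',\qquad |v''|\le v'/2\ \text{ on }[-1/2,1/2].
\end{equation}

We first show that \eqref{eq:v} implies $\phi'>0$.
At the origin, $\phi'(0)=1/2-v''(0)/(2v'(0)^2)>0$.
For $s\ne0$, the sign of $\phi'$ is that of
\[
 \e^v-1-sv'=(\e^v-1-v)-D,\qquad D=sv'-v=\int_0^srv''(r)\dd r .
\]
If $s>0$, then $D\le sv\le v^2/2<\e^v-1-v$.
If $s<0$ and $|s|v'\ge1$, the left-hand side is clearly positive.
In the remaining case $-1/2<s<0$, so $|D|\le|s||v|/2\le v^2/4$.
Then $|v|=D+|s|v'\le|v|/4+1$ gives $|v|\le4/3$, and
\[
 \e^v-1-v\ge\frac{v^2}2-\frac{|v|^3}6\ge\frac5{18}v^2>D .
\]
The function $\tilde v(s)=-v(-s)$ also satisfies \eqref{eq:v}, and the associated $\tilde\phi$ obeys $\phi(s)=s+\tilde\phi(-s)$.
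Hence $\phi'<1$.

For $|s|\ge1$, we have $|v|\ge2|s|$ and $|v^{(j)}|\lesssim|v|$, uniformly in $\alpha$.
The function $\psi=|s|\e^{-|v|}/(1-\e^{-|v|})$ equals $\phi$ for $s\le-1$ and $\phi-s$ for $s\ge1$.
For $j\ge0$,
\[
 |\psi^{(j)}|\lesssim|v|^{j+1}\e^{-|v|}\lesssim\e^{-|v|/2}\le\min\{\e^{-|s|},\psi^{1/2}\}.
\]
For $s\le-1$, we also have $\phi'/\phi=1/s+v'/(1-\e^v)\ge1$.
On bounded intervals, $\phi$ and $\phi'$ are positive and jointly smooth in $(s,\alpha)$, so compactness gives uniform bounds there.
Since $\phi'(s)\to1$ uniformly in $\alpha$ as $s\to\infty$, (i) and (ii) follow.

As $h\to0$, $\phi$ converges with its derivatives, locally uniformly, to a real analytic increasing bijection $\phi_0\colon\R\to(0,\infty)$.
In the second change of variables, $\phi_0$ corresponds to $\alpha=0$.
Such a bijection is not affine, so the zeros of $\phi_0''$ are isolated.
This proves (iii).

\end{document}
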